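# Randomized Task Solvability under Oblivious Message Adversaries

Claude

*Autonomous unpublished manuscript*

## Abstract

Coordinated attack has no deterministic solution over lossy links, yet one random threshold solves it in $R$ rounds with error $1/R$. We ask which other tasks can be solved with error tending to zero, when an adversary that does not see the coins picks each round's communication graph from an arbitrary fixed set.

For a common coin, we answer this question for all finite *monotone* tasks, a class containing every finite input/output task as well as coordinated attack. Such a task is solvable if and only if it is deterministically solvable when the adversary must keep one graph forever. This condition is decidable. Moreover, the optimal $R$-round error of $n$ processes is within $n(n-1)/R$ of the value of a linear program that does not depend on $R$. For some tasks and adversaries, this term is tight up to a constant factor.

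With private coins, the same characterization holds if every graph is rooted, as in iterated immediate snapshots. It also holds for *locally monotone* tasks if the adversary chooses the in-neighborhoods of the processes independently, as with unrestricted message loss. For general adversaries no decidable characterization exists. Under one fixed adversary on 26 processes, private-coin solvability of input/output tasks is $\Pi^0_2$-complete, and the optimal error can tend to zero as slowly as any prescribed computable rate.

**Keywords:** dynamic networks, randomized algorithms, task solvability, knowledge, undecidability

## 1 Introduction

Gray's coordinated attack problem [12] shows that processes connected by unreliable links cannot be certain to act together by a deadline. Varghese and Lynch [18] showed that coins make them likely to do so. Their algorithm compares an information level with a random key, and disagrees with probability at most $1/R$ after $R$ rounds. Knight, Lehnherr and Rajsbaum [13] proved this bound optimal. They also defined probabilistic task solvability for arbitrary communication patterns, and proposed to study it for other tasks.

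We take up this question for all finite input/output tasks, and for a larger class of tasks whose specification also refers to message losses. A protocol has to meet two requirements.

- **Termination:** Every process decides after $R$ rounds.
- **Randomized correctness:** For every choice of inputs and message losses, the decisions violate the specification with probability at most $\epsilon$.

A task is *solvable* if $\epsilon$ can be made to tend to $0$ as $R$ grows. There is little reason to expect a simple criterion. The set of executions grows exponentially with $R$, and deterministic wait-free solvability is undecidable already for three processes [10].

Nevertheless, a random key turns out to be a universal solution. Read the key as the number of a round. With high probability, every process knows at the end all that it would have learned *had the graph of that round been repeated forever*. A common coin therefore takes away the adversary's ability to change the graph.

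Our contributions are the following. The classes of tasks and adversaries are defined in Sections 3 and 4.1.

1. **A characterization.** With a common coin and any oblivious message adversary, a monotone task is solvable exactly when it is deterministically solvable on static graphs. Its optimal error exceeds the static optimum by at most $n(n-1)/R$ (Theorem 4).
2. **Private coins.** The characterization persists for monotone tasks under rooted adversaries, and for locally monotone tasks under local adversaries (Theorem 8). These cases cover both communication models analyzed in [13].
3. **A matching lower bound.** For suitable adversaries, some solvable input/output tasks have error $\Omega(\min\{1,n^2/R\})$, even with a common coin (Theorem 10).
4. **Undecidability.** For one fixed adversary, private-coin solvability of input/output tasks is $\Pi^0_2$-complete, and no computable rate of convergence applies to all solvable tasks (Theorem 11).

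Section 2 sets up the dynamic and static models and relates them. Section 3 proves the characterization, and Section 4 presents the other three results, whose proofs are in the Appendix. Section 5 lists what remains open.

### Additional Related Work

The closest work is [18, 13], from which we take the model, the random key, and the comparison of decision probabilities along chains of indistinguishable executions. Their bounds concern coordinated attack. Bounded-round error has also been studied for deterministic consensus algorithms over stochastic channels [8].

For general tasks, Chor and Moscovici [5] characterized randomized solvability in asynchronous systems with crashes. Simulations between particular message-loss models and asynchronous models appear in [11, 2]. The second of these papers also treats randomized protocols against a non-adaptive adversary. We know of no earlier characterization of randomized task solvability for arbitrary sets of graphs.

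For such sets, deterministic consensus was characterized in [6], and approximate consensus in [4]. The growth of causal cones, which we use throughout, is a standard tool there. Our leader election uses a lemma of [4] and Aspnes's idea of letting a candidate carry its coins [1].

Our undecidability proof tests isolated processes on neighboring pieces of a computation. This idea comes from multiplayer games and distributed synthesis [14, 15]; see [3] for synthesis under message adversaries. Here it has to work for a one-shot input/output task, and it has to control an error probability.

## 2 Operational and logical models

We recall the operational model of [18, 13]. We then define a finite Kripke frame that does not depend on the number of rounds, and translate between the two.

### 2.1 Operational model

Write $[k]=\{1,\dots,k\}$. Let $N$ be an ordered set of $n\ge2$ processes, $\mathcal I$ a finite set of input configurations, and $O$ a finite set of decision values.

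**Adversary.** A *communication graph* $G$ is a directed graph on $N$ containing all loops. Process $p$ receives the messages of its in-neighborhood $\mathsf{in}_p(G)$. An *oblivious message adversary* is a nonempty set $\mathcal G$ of such graphs. It chooses $I\in\mathcal I$ and a *schedule* $w=G_1\cdots G_R\in\mathcal G^R$, where $R\geq1$, without seeing the coins. The protocol may depend on $R$, $\mathcal G$ and the task.

**Coins.** Before the first round, each process $p$ receives a finitely supported random value $x_p$. With *private coins* these values are independent. With a *common coin* they are all equal. A common coin can simulate private ones.

**Executions and decisions.** Protocols are full-information. In the execution $(I,w,x)$ the local states are
$$s_p(0)=(p,I(p),x_p),\qquad s_p(t)=\bigl(p,(s_q(t-1))_{q\in\mathsf{in}_p(G_t)}\bigr).$$
The decision of $p$ is a function of $s_p(R)$.

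### 2.2 Logical model

Process $p$ *knows* a quantity if it has the same value in all executions with the same state $s_p(R)$. This is knowledge in the execution model of [13].

**Static frame.** Let $\mathsf{anc}_p(G)$ be the set of processes with a directed path to $p$ in $G$. The *static view* of $p$ is
$$\mathsf{view}_p(I,G,x)=\bigl(I(q),\,x_q,\,\mathsf{in}_q(G)\bigr)_{q\in\mathsf{anc}_p(G)}.$$
We omit $x$ when there are no coins. The *static frame* has worlds $\mathcal I\times\mathcal G$, and $p$ cannot distinguish two worlds if they give it the same view. Processes in one strongly connected component have the same view, so whatever one of them knows is common knowledge among them.

**Static protocols.** A *static protocol* consists of a distribution of coins and a map $\delta_p$ from views to $O$ for each process $p$.

### 2.3 Translation

**Lemma 1.** *In the execution $(I,G^R,x)$, the state $s_p(R)$ is a function of $\mathsf{view}_p(I,G,x)$.*

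*Proof.* The set $\mathsf{anc}_p(G)$ is closed under taking in-neighbors. By induction on $t$, the view determines $s_q(t)$ for all its members $q$. ∎

The converse translation works for most rounds of an arbitrary schedule. Define the *cone* of $p$ by
$$C_p(R)=\{p\},\qquad C_p(t-1)=\bigcup_{q\in C_p(t)}\mathsf{in}_q(G_t).$$
Round $t$ is *stable for $p$* if $C_p(t-1)=C_p(t)$. It is *stable* if it is stable for every process. Stability depends only on the schedule.

**Lemma 2.** *In every execution the following hold.*

1. *Process $p$ knows $C_p(t)$, and it knows $s_q(t)$ for every $q\in C_p(t)$.*
2. *If round $t$ is stable for $p$, then $C_p(t)$ is closed under taking in-neighbors in $G_t$, and $p$ knows $\mathsf{view}_p(I,G_t,x)$.*
3. *All but at most $n(n-1)$ rounds are stable.*

*Proof.* The state $s_q(t)$ lists $\mathsf{in}_q(G_t)$ and the previous states of its members. Downward induction on $t$ gives (1).

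If $t$ is stable for $p$, closure is immediate from the definition of $C_p(t-1)$. Since $p\in C_p(t)$, it follows that $\mathsf{anc}_p(G_t)\subseteq C_p(t)$. For each $q$ in this set, $s_q(t)$ determines $I(q)$, $x_q$ and $\mathsf{in}_q(G_t)$. This proves (2).

Because of the loops, $\{p\}=C_p(R)\subseteq\dots\subseteq C_p(0)\subseteq N$. At most $n-1$ of these inclusions are strict. Summing over $p$ gives (3). ∎

## 3 Task solvability

**Tasks.** A *task* assigns a set $\Delta(I,w)\subseteq O^N$ of legal decision vectors to each input configuration $I$ and each nonempty finite schedule $w$. It is an *input/output task* if $\Delta$ does not depend on $w$. Coordinated attack is not of this kind, because it demands more when no message is lost. The next definition allows such demands.

**Definition 3.** A task is *monotone* if $\Delta(I,w')\subseteq\Delta(I,w)$ whenever every graph of $w'$ occurs in $w$. It is *locally monotone* if this inclusion holds whenever, for each process $p$, every in-neighborhood of $p$ in $w'$ is also an in-neighborhood of $p$ in $w$. The two schedules may have different lengths.

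Input/output tasks are locally monotone, and locally monotone tasks are monotone. Local monotonicity is preserved by adding any requirement of the form "if each $p$ always has its in-neighborhood in the family $\mathcal H_p$, then the inputs and decisions satisfy $\varphi$". Examples of such premises are "all messages are delivered" and "the set $P$ never hears from outside $P$". Thus coordinated attack and tasks with participating sets are locally monotone.

**Errors.** The *error* of an $R$-round protocol is the maximum, over $I$ and $w$, of the probability that its decisions lie outside $\Delta(I,w)$. Let $\epsilon^{\rm com}(R)$ and $\epsilon^{\rm priv}(R)$ be the infima of the error with a common coin and with private coins. The task is *solvable* with the given coins if the corresponding quantity tends to $0$.

For a monotone task, $\Delta(I,G^R)=\Delta(I,G)$. The error of a static protocol is the maximum, over $I$ and $G$, of the probability that its decisions lie outside $\Delta(I,G)$. Denote the two infima by $\sigma^{\rm com}$ and $\sigma^{\rm priv}$. The task is *statically solvable* if some static protocol without coins has error $0$.

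There are finitely many static protocols without coins, and a common-coin static protocol is a distribution over them. Hence $\sigma^{\rm com}$ is the value of a finite linear program. It is rational, attained, and computable from the table of the sets $\Delta(I,G)$.

**Theorem 4.** *For every oblivious message adversary, every monotone task and every $R\ge1$,*
$$\sigma^{\rm com}\;\le\;\epsilon^{\rm com}(R)\;\le\;\sigma^{\rm com}+\frac{n(n-1)}R.$$

> **Algorithm 1.** Program for process $p$, given a static protocol $\delta$.
>
> 1. Read from the common coin a uniform key $k\in[R]$ and independent coins $y$ for $\delta$.
> 2. Exchange full information for $R$ rounds.
> 3. If round $k$ is stable for $p$, decide $\delta_p(\mathsf{view}_p(I,G_k,y))$.
> 4. Otherwise, decide a fallback value.

*Proof.* By Lemma 1, restricting an $R$-round protocol to the schedules $G^R$ yields a static protocol with no larger error. This is the first inequality.

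For the second, run Algorithm 1 with an optimal $\delta$. Lemma 2 shows that $p$ can execute line 3. Fix $I$ and $w$. Round $k$ is unstable with probability at most $n(n-1)/R$. Conditioned on any stable value of $k$, the decisions are distributed as those of $\delta$ in the world $(I,G_k)$. They therefore lie in $\Delta(I,G_k)\subseteq\Delta(I,w)$ with probability at least $1-\sigma^{\rm com}$. ∎

**Corollary 5.** *For every oblivious message adversary and every monotone task, exactly one of the following holds.*

1. *The task is statically solvable, and $\epsilon^{\rm com}(R)\le n(n-1)/R$ for all $R$.*
2. *The task is not statically solvable, and $\epsilon^{\rm priv}(R)\ge\epsilon^{\rm com}(R)\ge1/(|\mathcal I|\,|\mathcal G|)$ for all $R$.*

*In particular, common-coin solvability is decidable. It is in NP when $\mathcal I$, $\mathcal G$ and the sets $\Delta(I,G)$ are listed explicitly.*

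*Proof.* In the first case $\sigma^{\rm com}=0$. In the second, every value of the coins fails in some static world, and averaging over the worlds gives $\sigma^{\rm com}\ge1/(|\mathcal I||\mathcal G|)$. A static solution is a table with at most $n|\mathcal I||\mathcal G|$ entries, and it can be checked world by world. ∎

Some hypothesis on the task is needed. Suppose that two processes, with any messages subject to loss, must both report whether the *last* graph is complete. This is easy on static graphs. On general schedules the error is at least $1/2$, since a process does not know whether its last message arrived.

**Remark 6.** In [18, 13], validity must hold with certainty. Algorithm 1 can provide this. Call a value *safe* in a state of $p$ if, in every execution with that state, it is the $p$-th coordinate of some legal vector. Suppose that $\delta$ has no coins and no error. Line 3 then decides a safe value, because all executions with the same state give the same view in round $k$.

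If every state has a safe value, use it as the fallback. Every requirement that constrains one process at a time then holds with certainty. Safe values always exist for coordinated attack and for set agreement.

**Example 7.** Coordinated attack is statically solvable under every adversary. A process decides $1$ exactly when its view shows the complete graph and all inputs equal to $1$.

Now consider $k$-set agreement, with arbitrary inputs from a set of at least $k+1$ values. A *source component* is a strongly connected component with no entering edge. If every graph has at most $k$ of them, each process can decide the input of its least ancestor that lies in a source component.

If some graph has $k+1$ source components, give each its own input value. No component can rule out that all inputs equal its value, so $k+1$ values are decided. Thus $k$-set agreement is solvable with a common coin exactly when every graph has at most $k$ source components. The same graph condition appears in asymptotic subspace consensus [9].

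## 4 Applications

Algorithm 1 raises two questions: when private coins can replace the common coin, and whether the term $n^2/R$ can be improved.

### 4.1 Private coins

An adversary is *rooted* if each of its graphs has a process with a path to all others. The iterated immediate snapshot model $\mathcal{IIS}$ is rooted.

An adversary is *local* if there are families $\mathcal H_p$ such that
$$\mathcal G=\{G:\mathsf{in}_p(G)\in\mathcal H_p\text{ for all }p\}.$$
Unrestricted message loss on any fixed network is local. So is the model in which each process misses at most $f$ messages per round, for every $f$.

**Theorem 8.**

1. *For a rooted adversary and a monotone task, $\ \sigma^{\rm com}\le\epsilon^{\rm priv}(R)\le\sigma^{\rm com}+18n^2/R$.*
2. *For a local adversary and a locally monotone task, $\ \sigma^{\rm priv}\le\epsilon^{\rm priv}(R)\le\sigma^{\rm priv}+n^4/R$.*

*In both cases, the task is solvable with private coins if and only if it is statically solvable.*

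*Proof.* Given in the Appendix. ∎

In the rooted case, the processes elect a leader and use its key. A local adversary may disconnect the network, so that no common key can exist. There, different groups fix their in-neighborhoods at different random rounds. A group does so only after all the outside processes it hears from have done so, and locality ensures that the pieces form a graph of $\mathcal G$.

**Example 9.** A graph of $\mathcal{IIS}$ is an ordered partition of $N$, in which each process hears its own block and all earlier ones. Total orders are among these graphs, and any other partition can be refined to a total order using process names. Hence an input/output task is solvable in $\mathcal{IIS}$ with private coins exactly when it can be solved by processes that arrive one at a time, each seeing the order and inputs of its predecessors. Two-process equality negation, one of the tasks suggested in [13], passes this test: the first process decides $0$, and the second completes the decision.

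### 4.2 Lower bound

Coordinated attack shows that the dependence on $R$ in Theorem 4 is optimal. The dependence on $n$ is optimal too, even for input/output tasks.

**Theorem 10.** *For every $m\ge1$ there are an oblivious message adversary on $n=4m$ processes and a statically solvable input/output task such that, for all $R\geq1$,*
$$\epsilon^{\rm com}(R)\ge\frac1{96}\min\Bigl\{1,\frac{m^2}R\Bigr\}.$$

*Proof.* Given in the Appendix. ∎

The construction places a coordination problem on each of $m^2$ links. Each problem fails with probability $\Omega(1/R)$. This alone is not enough, since shared randomness can make parallel instances fail together, as it does in Raz's analysis of the odd cycle game [16]. We consider the first moment at which an error becomes likely, and show that each link accounts for this moment with probability $\Omega(1/R)$.

### 4.3 Undecidability

Theorem 8 does not extend to all adversaries, and no other decidable criterion can replace static solvability.

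**Theorem 11.** *There is an oblivious message adversary with 26 processes and 8 graphs for which the following hold.*

1. *Deciding whether an input/output task is solvable with private coins is $\Pi^0_2$-complete.*
2. *For every computable, nondecreasing, unbounded function $f$ from positive integers to positive integers, some input/output task satisfies*
$$\epsilon^{\rm priv}(R)\to0,\qquad\epsilon^{\rm priv}(R)=\Omega(1/f(R)),\qquad\epsilon^{\rm com}(R)\le650/R.$$
3. *Some input/output task has $\epsilon^{\rm priv}(R)=\Theta(1/\log R)$.*

*Proof.* Given in the Appendix. ∎

The adversary shows correlated loss patterns to processes that never communicate. Their decisions are independent, so their most likely decisions must fit together, and the task makes these decisions describe a halting computation. Two further processes have to agree along a chain whose length is the input of that computation. Small error thus requires a halting computation on a large input.

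## 5 Conclusion

For monotone tasks and a common coin, randomized solvability under an oblivious message adversary is a property of one finite Kripke frame, and the worst-case rate of convergence is $\Theta(n^2/R)$. Private coins give the same criterion in the two settings of Theorem 8. In general they make the problem undecidable.

We do not know whether the factor $n^4$ for local adversaries can be reduced to $n^2$. Our bounds also leave open the exact rate of an individual solvable task, which may be much faster than $1/R$. A further problem is to describe all adversaries for which private and common coins solve the same tasks.

## Appendix A. Proofs for Section 4

### Theorem 8

Both lower bounds follow from Lemma 1, together with $\sigma^{\rm priv}\ge\sigma^{\rm com}$. The final assertion follows from the upper bounds and Corollary 5. In proving the upper bounds we may assume that the additive term is less than $1$.

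**Rooted adversaries.** Divide the first rounds into $L=\lfloor R/(2(n-1))\rfloor$ phases of $n-1$ rounds each. Every process $q$ independently draws fair bits $\beta_{q,1},\dots,\beta_{q,L}$, a seed for an optimal common-coin static protocol, and a key. The key is uniform among the rounds after the phases, of which there are at least $R/2$.

Each process holds a *candidate*, initially itself. At the end of phase $l$, process $p$ forms a set $Y_p$. It consists of the candidates held at the start of the phase by the processes from which $p$ heard, directly or indirectly, during the phase. It adopts the least $q\in Y_p$ with $\beta_{q,l}=1$, or the least member of $Y_p$ if there is none. A process always knows the coins of its candidate. After round $R$, it executes lines 3 and 4 of Algorithm 1 with the key and seed of its final candidate.

The sets $Y_p$ intersect pairwise, by the following argument from [4]. Trace the cones of two processes backwards from the end of the phase. If neither cone grows in some round, both are closed under in-neighbors, so both contain a root of that round's graph. Thus their total size increases in every round while they are disjoint. It starts at $2$, so they meet within $n-1$ rounds.

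Condition on the earlier phases, and let $Y$ be the set of current candidates. The fresh bits split $Y$ into $Y^0$ and $Y^1$. Given the unordered split, one of its parts contains no set $Y_p$, by pairwise intersection. With probability $1/2$ this part is $Y^0$, and then all its candidates disappear. The expected number of candidates lost is therefore at least
$$\frac12\,\mathbb E\min\{|Y^0|,|Y^1|\}\ge\frac{\mathbb E[\,|Y^0|\,|Y^1|\,]}{2|Y|}=\frac{|Y|-1}8.$$
So each phase multiplies $\mathbb E[|Y|-1]$ by at most $7/8$. More than one candidate survives with probability at most
$$(n-1)(7/8)^L\le\frac{8(n-1)}{L+1}\le\frac{16n^2}R.$$

The candidates depend only on the schedule and the bits $\beta$. Conditioned on bits that leave one candidate, its key and seed retain their original distribution. The key is unstable with probability at most $2n(n-1)/R$. The proof of Theorem 4 now bounds the error by $\sigma^{\rm com}+18n^2/R$.

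**Local adversaries.** Take any private-coin static protocol $\delta$. Each process $q$ draws its coin $y_q$ for $\delta$, and independent bits $\xi_{q,1},\dots,\xi_{q,R}$ with
$$\Pr[\xi_{q,t}=1]=\lambda_t:=\min\Bigl\{1,\frac n{R-t+1}\Bigr\}.$$

Fix $I$ and $w$. We first define a random graph $H$ from a global point of view. Let $U_0=N$. In round $t$, consider the source components of the induced graph $G_t[U_{t-1}]$. Such a component $K$ *freezes* if $\xi_{\min K,t}=1$. In that case we set
$$\mathsf{in}_q(H):=\mathsf{in}_q(G_t)\qquad\text{for all }q\in K.$$
Let $U_t$ be the set of processes that have not frozen by the end of round $t$.

Every nonempty graph has a source component, and $\lambda_t=1$ in the last $n$ rounds. Hence $U_R=\emptyset$, and $H$ is fully defined. Locality gives $H\in\mathcal G$, and local monotonicity gives $\Delta(I,H)\subseteq\Delta(I,w)$. The graph $H$ is independent of $y$.

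*Freezing is unlikely in any given round.* Put $u_t=\mathbb E|U_t|$. If $U_{t-1}$ is nonempty, the expected number of processes that freeze in round $t$ is at least $\lambda_t\ge\lambda_t|U_{t-1}|/n$. Thus $u_t\le(1-\lambda_t/n)u_{t-1}$, which gives
$$u_t\le n(R-t)/R\qquad\text{for }t\le R-n+1.$$
For these $t$, the probability that some component freezes in round $t$ is at most $\lambda_tu_{t-1}\le n^2/R$. For later $t$ it is at most $u_{R-n+1}\le n^2/R$. Let $\mathcal E$ be the event that freezing occurs only in stable rounds. By Lemma 2, $\Pr[\mathcal E]\ge1-n^4/R$.

*Each process can reconstruct its view of $H$.* At the end of the execution, $p$ replays the rounds in order. We claim that on $\mathcal E$, after replaying round $t$, it has correctly computed $U_t\cap C_p(t)$, as well as $\mathsf{view}_q(I,H,y)$ for every $q\in C_p(t)\setminus U_t$. This is trivial for $t=0$.

If round $t$ is not stable for $p$, then $p$ assumes that nothing freezes. This is correct on $\mathcal E$, and $C_p(t)\subseteq C_p(t-1)$, so the claim is preserved.

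If round $t$ is stable for $p$, then $C_p(t)=C_p(t-1)$ is closed under in-neighbors in $G_t$. For $q\in C_p(t)\cap U_{t-1}$, the component $K$ of $q$ in $G_t[U_{t-1}]$ and all its in-neighbors therefore lie in $C_p(t)$. Process $p$ knows their in-neighborhoods, inputs and coins, so it can determine whether $K$ freezes. If it does, every in-neighbor of $K$ outside $K$ froze earlier, and $p$ already has its view. These views and the data of $K$ together form $\mathsf{view}_q(I,H,y)$. The claim follows.

Process $p$ applies $\delta_p$ to the view it has computed for itself, and decides a fallback value if it has none. On $\mathcal E$, the decisions are those of $\delta$ in the world $(I,H)$. So the error is at most that of $\delta$ plus $n^4/R$. Taking the infimum over $\delta$ completes the proof. ∎

### Theorem 10

**Construction.** For $i,j\in[m]$ there are *beacons* $z_j^0,z_j^1$, *relays* $r_i$ and *listeners* $p_j$. A graph of $\mathcal G$ assigns one of three letters to each pair $e=(i,j)$, independently for different pairs. Its edges are the loops and those in the table.

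| Letter of $(i,j)$ | Edges |
|---|---|
| $A$ | $z_j^0\to r_i$ and $r_i\to p_j$ |
| $B$ | $z_j^1\to r_i$ and $r_i\to p_j$ |
| $C$ | $z_j^1\to r_i$ |

Beacons have arbitrary binary inputs, and the other inputs are fixed. For each $e=(i,j)$, relay $r_i$ outputs a bit $c_e$ and a guess for the input of $z_j^{c_e}$. Listener $p_j$ outputs a bit $g_e$. The decisions are legal if all guesses are correct and $c_e=g_e$ for all $e$.

The task is statically solvable: take $c_e=g_e=0$ under $A$, and $c_e=g_e=1$ otherwise. Both $r_i$ and $p_j$ can read the letter of $e$ from their static views.

For an input/output task, the optimal error is nonincreasing in $R$, because extra rounds can be ignored. It therefore suffices to consider $R\ge m^2$ and a protocol with error $\epsilon\le1/96$, and to show that $\epsilon\ge m^2/(96R)$.

**A random execution.** Choose the inputs uniformly. Independently for each pair $e$, choose a uniform type among *early*, *late* and *free*, and set
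$$(b_e,f_e)=\begin{cases}(1,1)&\text{if $e$ is early,}\\(R,0)&\text{if $e$ is late,}\\\text{uniform in }[R]\times\{0,1\}&\text{if $e$ is free.}\end{cases}$$
Let $y_e$ consist of the type and $(b_e,f_e)$. The letter of $e$ is $A$ before round $b_e$ and $C$ after it. In round $b_e$ it is $A$ if $f_e=0$, and $B$ if $f_e=1$.

Call the pairs $(i,\cdot)$ *row $i$*. Given the inputs and the coin, the following hold for $e=(i,j)$.

- **(F1)** The bit $c_e$ depends only on the numbers $b_{e'}-f_{e'}$ for $e'$ in row $i$.
- **(F2)** The bit $g_e$ depends only on $b_e$, on the other rows, and on the list of those $(e',y_{e'})$ in row $i$ with $b_{e'}<b_e$.

Indeed, the numbers in (F1) determine which beacons $r_i$ hears in each round. For (F2), the last state of $r_i$ that reaches $p_j$ is its state at time $b_e-1$.

**A stopping time.** In an initial step, reveal the inputs and the coin. Then go through the steps $(i,t,j)\in[m]\times[R]\times[m]$ in lexicographic order. At step $(i,t,j)$, reveal whether $b_{(i,j)}=t$, and if so reveal $y_{(i,j)}$. The variables $y_e$ remain conditionally independent throughout.

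After each step, let $M$ be the conditional probability of an illegal decision. Let $T$ be the first step at which $M\ge1/4$, with $T=\infty$ if there is none. The overall probability of an illegal decision is at most $\epsilon$, so
$$\Pr[T<\infty]\le4\epsilon.\tag{1}$$

Fix $e=(i,j)$, and let $\eta$ denote all the random data except $y_e$. Call $\eta$ *good* if:

- **(a)** the values $b_{e'}$ of the free pairs $e'\ne e$ in row $i$ differ pairwise by at least $2$;
- **(b)** making $e$ early gives $T=\infty$ and $c_e=1$;
- **(c)** making $e$ late gives $T=\infty$ and $c_e=0$.

Condition (a) fails with probability at most $\binom m2\cdot\frac19\cdot\frac3R\le\frac16$. By (1), $\Pr[T<\infty\mid e\text{ early}]\le12\epsilon$. If $e$ is early, $r_i$ never hears $z_j^0$, so a guess for that beacon is wrong with probability $1/2$. Thus $\Pr[c_e=0\mid e\text{ early}]\le2\epsilon$. The late case is symmetric. Altogether,
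$$\Pr[\eta\text{ is good}]\ge1-\tfrac16-28\epsilon\ge\tfrac12.$$

Let $E_e$ be the event that (a) holds, $e$ is free, and $T$ has the form $(i,t',j')$ with $t'\in\{b_e,b_e+1\}$.

**Claim.** *For every good $\eta$, some free value of $y_e$ makes $E_e$ occur.*

Suppose that $b_e=t$, and consider any step from $(i,t,j)$ to the end of row $i$. By (F2), the only unrevealed data on which $g_e$ depends are the later rows. Its conditional distribution is the same at all these steps, and does not depend on $f_e$ or on the type of $e$. Let $h_t$ be a most likely value of this distribution. By (F1), $c_e$ is conditionally independent of $g_e$. Hence at each such step
$$M\ge\tfrac12\Pr[c_e\ne h_t\mid\text{revealed data}].\tag{2}$$

At the end of row $i$, the bit $c_e$ is determined. So (2), (b) and (c) give $h_1=1$ and $h_R=0$. Choose $t$ with $h_t\ne h_{t+1}$.

Compare the free values $(b_e,f_e)=(t,0)$ and $(t+1,1)$ at step $(i,t+1,j)$. In both runs $b_e-f_e=t$ has been revealed, and the same facts have been revealed about the other pairs. By (F1), $c_e$ has the same conditional distribution in both. It differs from one of $h_t,h_{t+1}$ with probability at least $1/2$. By (2), one of the two runs has $M\ge1/4$ at this step.

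Before step $(i,b_e,j)$, that run reveals exactly what the run with $e$ late reveals, so $M<1/4$ there by (c). Therefore $T$ lies between $(i,b_e,j)$ and $(i,t+1,j)$. This proves the claim.

**Counting.** Each free value of $y_e$ has probability $1/(6R)$, so $\Pr[E_e]\ge1/(12R)$.

At most two of the events $E_e$ occur together. Indeed, their pairs are free, lie in the row of $T$, and have values $b_e$ within $1$ of each other. If there were three, two of them would violate condition (a) of the third. Each $E_e$ implies $T<\infty$, so (1) yields
$$\frac{m^2}{12R}\le\sum_e\Pr[E_e]\le2\Pr[T<\infty]\le8\epsilon.\qquad∎$$

### Theorem 11

**The adversary.** The graphs are indexed by pairs $(\ell,\ell')$ of letters in $\{0,1\}^2$ such that
$$\ell'-\ell\in\{(0,0),(1,0),(0,1)\}.$$
There are eight such pairs. A schedule is thus a pair of words, and their roundwise difference is its *difference word*. Apart from loops, the edges are as follows.

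- There are four *observers* $u,g,u',g'$. Each has its own four beacons $z_{c,v}$, for $c\in\{1,2\}$ and $v\in\{0,1\}$. Observers $u$ and $g$ hear their beacons $z_{1,\ell_1}$ and $z_{2,\ell_2}$. Observers $u'$ and $g'$ do the same with $\ell'$.
- A *referee* $d$ hears the beacon $z_{\rm hor}$ exactly when $\ell'-\ell=(1,0)$, and the beacon $z_{\rm ver}$ exactly when $\ell'-\ell=(0,1)$.
- There are a beacon $z_{\rm far}$ and a relay $r$. The edges $z_{\rm far}\to r$ and $r\to d$ are present exactly when $\ell\ne\ell'$.
- A *dealer* is heard by $g$ and $g'$ in every round.

This makes 26 processes. Beacons have arbitrary binary inputs, and the other inputs are fixed. An observer's state depends on the schedule only through its own word. The referee's state depends on it only through the difference word. Information from $z_{\rm far}$ reaches $d$ exactly when the two words differ in at least two rounds.

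**Tiling systems.** A *tiling system* consists of a nonempty finite set $\Theta$ of tiles, relations $\mathsf{Hor},\mathsf{Ver}\subseteq\Theta^2$, subsets $\mathsf{Left},\mathsf{Right},\mathsf{Bottom},\mathsf{Top}$ of $\Theta$, and a set of *marked* tiles.

A *picture* of width $a\ge0$ and height $b\ge0$ is a map $P:\{0,\dots,a\}\times\{0,\dots,b\}\to\Theta$ with the following properties. Horizontally consecutive tiles are in $\mathsf{Hor}$, vertically consecutive tiles are in $\mathsf{Ver}$, and the tiles on each of the four sides belong to the corresponding subset.

We only use systems in which every picture contains a marked tile. The *index* of a picture is the least $i$ such that column $i$ contains one. Let $\kappa(R)$ be the largest index of a picture with $a,b\le R$, or $0$ if there is no such picture.

**The task.** Observers $u,u'$ output tiles, and $g,g'$ output bits. The referee outputs a verdict in $\{\mathrm{same},\mathrm{hor},\mathrm{ver},\mathrm{far}\}$. In addition, $u$, $g$ and $d$ guess the inputs of their beacons. The decisions are legal if the following hold.

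- **(T1)** If the tile of $u$ is outside $\mathsf{Left}$, $\mathsf{Right}$, $\mathsf{Bottom}$ or $\mathsf{Top}$, then its guess for $z_{1,1}$, $z_{1,0}$, $z_{2,1}$ or $z_{2,0}$, respectively, is correct. If $g$ outputs $1$, its guess for its beacon $z_{1,1}$ is correct. If the verdict is hor, ver or far, the referee's guess for the beacon of that name is correct.
- **(T2)** If the verdict is same, hor or ver, then the tiles of $u$ and $u'$ are equal, in $\mathsf{Hor}$ or in $\mathsf{Ver}$, respectively.
- **(T3)** Unless the verdict is far, $g$ and $g'$ output the same bit.
- **(T4)** If the tile of $u$ is marked, $g$ outputs $1$.

These conditions mention only inputs and outputs.

**Lemma 12.** *For every tiling system in which each picture contains a marked tile, this task satisfies*
$$\frac1{8|\Theta|^2(\kappa(R)+1)}\le\epsilon^{\rm priv}(R)\le\frac2{\kappa(R)+1}.$$

*Proof. Upper bound.* We may assume that $k=\kappa(R)\ge1$. Take a picture $P$ of index $k$, with width $a\le R$ and height $b\le R$.

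Each observer computes two numbers from its word: the sum $i$ of the first coordinates in rounds $1,\dots,a$, and the sum $j$ of the second coordinates in rounds $1,\dots,b$. Observers $u$ and $u'$ output $P(i,j)$ for their own values. The dealer draws $\theta$ uniformly from $[k]$, and each of $g,g'$ outputs $1$ exactly when its own $i$ is at least $\theta$.

The referee says far if the words differ in at least two rounds. If they differ in exactly one round $t$, it says hor when the difference is $(1,0)$ and $t\le a$, and ver when the difference is $(0,1)$ and $t\le b$. In every other case it says same. All processes guess correctly for the beacons they have heard from.

A tile outside $\mathsf{Left}$ has $i>0$, so $u$ has heard $z_{1,1}$. A tile outside $\mathsf{Right}$ has $i<a$, so $u$ has heard $z_{1,0}$. The other clauses of (T1) hold in the same way. Condition (T2) holds because $P$ is a picture. A marked tile has $i\ge k\ge\theta$, which gives (T4). Finally, (T3) fails only if $g$ and $g'$ have computed the values $\theta-1$ and $\theta$. This has probability at most $1/k\le2/(k+1)$.

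*Lower bound.* Put $q=|\Theta|$. Consider a private-coin protocol with error $\epsilon<1/(8q^2)$, since otherwise the bound is immediate. Choose the inputs uniformly.

The network consists of four groups with no edges between them: that of $u$, that of $u'$, that of $d$, and that of $g$ and $g'$. For a fixed schedule, the outputs of different groups are independent.

For each word, fix a most likely tile $\tau$ of $u$ and a most likely tile $\tau'$ of $u'$. For each difference word, fix a most likely verdict $D$. These values have probabilities at least $1/q$, $1/q$ and $1/4$. Two facts follow.

1. On every schedule, $\tau,\tau',D$ satisfy (T2). Otherwise the error would be at least $1/(4q^2)$.
2. Neither $\tau$ nor $D$ requires, under (T1), a correct guess for a beacon from which the process has not heard. Otherwise the error would be at least $\min\{1/(2q),1/8\}$.

By fact 2, $D=\mathrm{same}$ on the zero difference word. Fact 1 then gives $\tau=\tau'$ as functions of the word.

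Consider the difference word whose only nonzero letter is $(1,0)$, in round $t$. By fact 2, its verdict is same or hor. Let $S$ be the set of rounds $t$ for which it is hor. Define $S'$ similarly for $(0,1)$ and ver.

Enumerate $[R]$ with the members of $S$ first, and let $\alpha^i\in\{0,1\}^R$ be the indicator vector of the first $i$ rounds in this enumeration. Define $\beta^j$ in the same way from $S'$. Regard $(\alpha^i,\beta^j)$ as a word over $\{0,1\}^2$, and set
$$Q(i,j)=\tau(\alpha^i,\beta^j)\qquad(0\le i,j\le R).$$

By fact 1, the tiles $Q(i,j)$ and $Q(i+1,j)$ are in $\mathsf{Hor}$ for $i<|S|$, and are equal for $i\ge|S|$. By fact 2, $Q(0,j)\in\mathsf{Left}$ and $Q(|S|,j)=Q(R,j)\in\mathsf{Right}$. The same reasoning applies vertically. Hence $Q$ restricts to a picture of width $|S|$ and height $|S'|$. In particular, $Q(k,j)$ is marked for some $k\le\kappa(R)$ and some $j$.

Let $\pi_i$ and $\pi'_i$ be the probabilities that $g$ and $g'$, respectively, output $1$ on the word $(\alpha^i,\beta^j)$. Condition (T1) gives $\pi_0\le2\epsilon$. Condition (T4) and independence give $1-\pi_k\le q\epsilon$.

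For $i'\in\{i,i+1\}$, consider the schedule with words $(\alpha^i,\beta^j)$ and $(\alpha^{i'},\beta^j)$. Its most likely verdict is not far. By (T3) and independence, $g$ and $g'$ disagree with probability at most $4\epsilon$. Therefore $|\pi_i-\pi'_{i'}|\le4\epsilon$, and so $|\pi_{i+1}-\pi_i|\le8\epsilon$. Summing along the chain gives
$$1\le(2+8k+q)\,\epsilon\le8q^2(\kappa(R)+1)\,\epsilon.\qquad∎$$

**Completion of the proof.** We use the standard encoding of computations by bounded tilings (see [7]). Let $\mathcal M$ be a deterministic one-tape Turing machine with inputs $1^k\#$, $k\ge1$, that never moves left of its input and never writes $\#$ into another cell. Let $T(k)\in\mathbb N\cup\{\infty\}$ be its running time.

From $\mathcal M$ one can compute a tiling system whose pictures are exactly the space-time diagrams of its halting computations, possibly padded with blank columns and copies of the last row. The tiles are windows of three consecutive cells. The relation $\mathsf{Hor}$ checks overlaps, and $\mathsf{Ver}$ checks transitions and prevents the head from leaving the frame. The side conditions check the frame, the initial configuration and halting.

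Mark the windows centered on $\#$. Every picture then has an index $k$ with $T(k)$ at most its height. Conversely, every $k$ with $T(k)<\infty$ is the index of a picture whose sides are at most $k+T(k)+1$.

1. By Lemma 12, the resulting task is solvable with private coins exactly when $\mathcal M$ halts on infinitely many inputs. That property is $\Pi^0_2$-complete [17], which proves hardness. For membership, recall that $\epsilon^{\rm priv}$ is nonincreasing for input/output tasks, and note that the error is continuous in the coin probabilities. So a task is solvable exactly when, for every $j$, some protocol with rational coin probabilities has error less than $1/j$. The error of a given such protocol is computable.

2. On input $k$, let $\mathcal M$ find the least $R_k$ with $f(R_k)\ge k$, run for at least $R_k$ further steps, and halt. Then $\kappa(R)\to\infty$. Also, $T(k)\le R$ implies $k\le f(R)$, so $\kappa(R)\le f(R)$. Lemma 12 gives both private-coin assertions. By Corollary 5 the task is statically solvable, and so $\epsilon^{\rm com}(R)\le26\cdot25/R$.

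3. Take a machine with $T(k)=2^{\Theta(k)}$. Then $\kappa(R)=\Theta(\log R)$, and Lemma 12 applies. ∎
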